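# Exact Minimax Risk in Semi-nonparametric Varying Coefficient Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how accurately a discretely observed functional response can be regressed on subject-level covariates in a tensor product reproducing kernel Hilbert space. For arbitrary bounded kernels, sampling grids and within-subject covariances, we bound the minimax risk above and below by the same quantity, up to an explicit remainder. For regular covariate kernels the remainder is also necessary, which gives the exact order at every sample size. On a common grid we obtain the asymptotically exact constant as well. The results replace the rate of Li, Yu, Wang, Marron and Zhu. In particular, for covariate eigenvalues of order $k^{-a}$, the dense-sampling limit $n^{-1}$ becomes $n^{-a/(a+1)}$ or $n^{-a}$, depending on the errors. We also prove a corrected finite-sample bound for their kernel machine estimator.

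*Key words and phrases:* Functional response; Kernel ridge regression; Minimax risk; Phase transition; Within-subject dependence.

## 1. Introduction

In imaging genetics, each subject contributes a whole curve or surface but only one genotype. Measuring more locations reveals how an effect varies over the brain, yet it supplies no new genotypes. For such data Li, Yu, Wang, Marron and Zhu (hereafter Li et al.) proposed the semi-nonparametric varying coefficient (SVC) model

$$y_{ij}=h(\mathbf x_i,s_{ij})+\mathbf z_i^T\boldsymbol\gamma(s_{ij})+\epsilon_{ij}=:\mu(w_i,s_{ij})+\epsilon_{ij},\qquad i\le n,\ j\le m, \tag{1.1}$$

where $w_i=(\mathbf x_i,\mathbf z_i)$ collects the genetic and clinical covariates. Their main result, Theorem 2, gives the squared error of a kernel machine estimator as

$$O_p\{d(\lambda)/(nm)+n^{-1}+\lambda\}, \tag{1.2}$$

where $d(\lambda)$ is an effective dimension. It assumes bounded eigenfunctions, a summability condition on the errors and an entropy condition. No lower bound accompanies it.

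The form of (1.2) goes back to the work of Cai and Yuan (2011) on a single mean function. Gupta and Sriperumbudur (2026) extend that theory to general kernels and spectral regularization. Reimherr et al. (2023) treat linear effects of scalar covariates, and Yan and Yao (2026) treat functional linear regression. None of these models has a nonparametric effect of a subject-level covariate. For such effects, Jiang and Wang (2010) and Liebl (2019) derive the asymptotics of local linear smoothers, whose variance under dense sampling contains a nonparametric subject-level term.

A second line of work concerns estimation over ellipsoids. Pinsker (1980) found the exact constant when the noise, the loss and the constraint are simultaneously diagonal. Pilz (1986) and Juditsky and Nemirovski (2018) study linear estimators without this restriction. The closest general result is that of Pathak et al. (2024), who characterize minimax risks under random designs, up to constants, by maximizing the expected trace of an inverse random matrix over prior covariances. Obtaining rates in (1.1) requires evaluating such a quantity for a two-level design, including regimes where the risk is far below $n^{-1}$.

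This paper makes four contributions. (i) We reduce the minimax risk of (1.1) to a deterministic bias–variance problem for one curve. The error covariance need not be aligned with the kernel, and no logarithmic factor is lost. (ii) On a common grid, we show that this reduction is asymptotically exact, with constant one. (iii) We derive the resulting phase transitions, including three regimes for white and long-memory errors. They show that (1.2) is too small to be a uniform risk bound in some settings and is polynomially too large in others. (iv) We prove a corrected form of (1.2) for the estimator of Li et al., without their three conditions, and show that it is optimal in the standard examples with a subject-level random effect.

## 2. Estimation Procedure

Let $w_1,\dots,w_n$ be independent with law $P_w$. Put $K_w(w,\tilde w)=\mathbf z^T\tilde{\mathbf z}+K_x(\mathbf x,\tilde{\mathbf x})$; fixed weights on the summands change nothing below. We suppose that $K_w$ is measurable, that $K_w(w,w)\le\kappa_w$, and that its reproducing kernel Hilbert space (RKHS) $\mathcal H_w$ is separable. The locations lie in a compact metric space carrying a probability measure $P_s$ of full support. The kernel $K_s$ is continuous, with $K_s(s,s)\le\kappa_s$ and RKHS $\mathcal H_s$. Write $\kappa=\kappa_w\kappa_s$.

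The SVC model states that $\mu\in\mathcal H=\mathcal H_w\otimes\mathcal H_s$. Let $(\tau_k,\phi_k)$ and $(\nu_l,\psi_l)$ be the eigenpairs of $K_w$ and $K_s$, with nonincreasing eigenvalues and $\mathcal L_2$-orthonormal eigenfunctions. We suppose $\tau_1\nu_1>0$. Eigenvalues beyond the rank are zero and are omitted from sums and suprema. Define

$$\Lambda_k=\sup_w\sum_{j\le k}\phi_j(w)^2,\qquad\text{so that}\qquad k\le\Lambda_k\le\kappa_w/\tau_k .$$

We consider two designs.

**(C) Common design.** The locations $s_{ij}=s_j$ are fixed and arbitrary. The error vectors are i.i.d., centered and independent of the covariates, with any positive definite covariance matrix $\Sigma$. This is the design of Li et al.; a random common grid is covered by conditioning.

**(I) Independent design.** The $s_{ij}$ are i.i.d. from $P_s$, and $\epsilon_{ij}=\eta_i(s_{ij})+e_{ij}$. The $\eta_i$ are i.i.d. centered measurable processes with continuous covariance $r$ and $r(s,s)\le\kappa_r$. The $e_{ij}$ are i.i.d. and centered with variance $\sigma^2>0$. Covariates, locations, processes and measurement errors are independent.

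The estimator of Li et al. is

$$\widehat\mu_\lambda=\arg\min_{f\in\mathcal H}\ \frac1{nm}\sum_{i,j}\{y_{ij}-f(w_i,s_{ij})\}^2+\lambda\|f\|_{\mathcal H}^2 .$$

Our estimator smooths each covariate direction by a different amount. It uses linear smoothers $L_u$ for a single data vector $\mathbf y_i$, specified in Section 3, together with subject weights that we now construct.

Fix $0<\theta\le1/4$ and $\beta\ge1$. Put $n_0=\lfloor\theta n\rfloor$, $t_i=2+i/\beta$, $k_i=\#\{k:\Lambda_k\le\theta t_i\}$ and $\Pi_i(w,\cdot)=\sum_{k\le k_i}\phi_k(w)\phi_k$. Given scalars $v_1,\dots,v_n$, start from $f_0=0$ and set

$$\begin{aligned}
f_i&=f_{i-1}+t_i^{-1}\{v_i-f_{i-1}(w_i)\}\Pi_i(w_i,\cdot),\qquad 1\le i\le n_0,\\
\bar f&=f_{n_0}+\frac1{n-n_0}\sum_{i>n_0}\{v_i-f_{n_0}(w_i)\}\Pi_{n_0}(w_i,\cdot).
\end{aligned}\tag{2.1}$$

Then $\bar f=\sum_k(\sum_ia_{ki}v_i)\phi_k$, with weights $a_{ki}$ that depend only on the covariates. Correcting residuals on growing spaces is an idea from multilevel Monte Carlo approximation (Krieg, 2019) and sieve stochastic gradient descent (Zhang and Simon, 2022). The final averaging step brings the variance of each coefficient down to nearly $1/n$. We define

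$$\widetilde\mu_\lambda(w,\cdot)=\sum_k\phi_k(w)\sum_{i=1}^na_{ki}\,L_{\lambda/\tau_k}\mathbf y_i . \tag{2.2}$$

This estimator uses $P_w$. If $P_w$ is unknown, take the eigenpairs $(\widehat\tau_k,\widehat\phi_k)$ of $K_w$ under the empirical covariate distribution and the weights $\widehat\phi_k(w_i)/n$. We denote the resulting version of (2.2) by $\check\mu_\lambda$.

## 3. Linear Operators

Let $J:\mathcal H_s\to\mathcal L_2(P_s)$ be the inclusion, so that $\|J\|^2=\nu_1$. Each design is described by a pair of operators $(S,\Sigma)$.

Under (C), $Sf=(f(s_1),\dots,f(s_m))^T$ and $\Sigma$ is the error covariance matrix. A smoother is a linear map $L:\mathbb R^m\to\mathcal L_2(P_s)$.

Under (I), $S=J$ and $\Sigma=\Gamma+(\sigma^2/m)I$, where $\Gamma$ is the integral operator of $r$. A smoother is a Hilbert–Schmidt operator $L$ on $\mathcal L_2(P_s)$. It acts on data through its integral kernel, by $L\mathbf y_i=m^{-1}\sum_jy_{ij}L(\cdot,s_{ij})$.

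In both cases put $B=\Sigma^{-1/2}S$ and

$$V(u)=\inf\{\operatorname{tr}(L\Sigma L^*):\ \|J-LS\|^2\le u\},\qquad u>0, \tag{3.1}$$

with $\inf\emptyset=\infty$. Thus $V(u)$ is the least variance at which one curve can be smoothed with worst-case squared bias $u$. It is nonincreasing and vanishes for $u\ge\nu_1$. When it is finite, $L_u$ denotes a minimizer. The quantity that governs the risk is

$$\Psi(\lambda)=R^2\lambda+\frac1n\sum_kV(\lambda/\tau_k),\qquad \Psi=\inf_{\lambda>0}\Psi(\lambda), \tag{3.2}$$

where $R$ bounds $\|\mu\|_{\mathcal H}$. We also need two remainders,

$$\delta_n=\sup_k\tau_k\min(1,\Lambda_k/n)^\beta\le\kappa_w/n,\qquad
\omega=\sup\{\|Jf\|^2:\ \|f\|_{\mathcal H_s}^2\le R^2\tau_1,\ n\|Bf\|^2\le1\}.$$

The first is the cost of seeing only $n$ covariate values. The second measures the risk that a single direction can contribute.

Set $A=1$ under (C) and $A=1+(\kappa_r+\kappa R^2)/\sigma^2$ under (I). Let $T_w=E\{K_w(w,\cdot)\otimes K_w(w,\cdot)\}$, with empirical version $\widehat T_w$. Finally, write

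$$d_w(\lambda)=\sum_k\frac{\tau_k}{\tau_k+\lambda},\qquad d(\lambda)=\sum_{k,l}\frac{\tau_k\nu_l}{\tau_k\nu_l+\lambda},$$

and let $N_w(\lambda)=\#\{k:\tau_k>\lambda\}$ and $N(\lambda)=\#\{(k,l):\tau_k\nu_l>\lambda\}$.

## 4. Theoretical Properties

We study the minimax risk under Gaussian errors,

$$\mathcal R=\inf_{\bar\mu}\sup_{\|\mu\|_{\mathcal H}\le R}E\|\bar\mu-\mu\|^2_{\mathcal L_2(P_w\otimes P_s)},$$

where the infimum is over all estimators. Every upper bound below uses only the second moments of the errors. The next two assumptions are imposed only where they are cited.

**Assumption 1.** *For all $k$, $\Lambda_k\le C_1k$ and $\tau_k\le C_2\tau_{2k}$.*

**Assumption 2.** *Under (C), $J^*J\preceq c_0m^{-1}S^*S+b_mI$ for a constant $c_0\ge2$ and a number $b_m>0$.*

Assumption 1 holds if $K_x$ is a Mercer kernel with uniformly bounded eigenfunctions and eigenvalues of order $k^{-a}$, $a>1$, provided that $\mathbf z$ is bounded and $E\operatorname{Cov}(\mathbf z\mid\mathbf x)$ is nonsingular. Assumption 2 holds with $b_m\asymp m^{-2\ell}$ for the Sobolev space $W_2^\ell[0,1]$ on an equispaced grid. Both facts are verified in Section S6. Assumption 2 implies $\omega\le c_0\|\Sigma\|/(nm)+R^2\tau_1b_m$.

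For a positive finite-rank operator $\Omega=DD^*$ on $\mathcal H_s$, with $D$ defined on a Euclidean space, put

$$q(\Omega)=\operatorname{tr}\{D^*J^*JD\,(I+D^*B^*BD)^{-1}\}.$$

**Proposition 1.** *(i) We have $V(u)=\sup_\Omega\{q(\Omega)-u\operatorname{tr}\Omega\}$, and the infimum in (3.1) is attained when finite.*

*(ii) If $g$ is a centered, square integrable random element of $\mathcal H_s$ with $\operatorname{Cov}(Sg)\preceq\Sigma$, then $V(u)\ge\frac12E\|Jg\|^2-uE\|g\|_{\mathcal H_s}^2$.*

*(iii) Under (C), $V(u)=\infty$ for $u<\nu_{m+1}$. Under Assumption 2, $V(b_m)\le c_0\operatorname{tr}(\Sigma)/m$.*

Part (i) is a form of the duality between linear minimax and Bayes estimation (Pilz, 1986). Our main result follows.

**Theorem 1.** *For either design, all $n,m\ge1$ and all $R>0$,*

$$\mathcal R\ \ge\ \max\Big\{\pi^{-2}\Psi,\ \ \Psi-10\,\omega^{1/5}\Psi^{4/5},\ \ \tfrac12R^2\nu_1\tau_{2n}\Big\}. \tag{4.1}$$

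*Conversely, whenever $\Psi(\lambda)<\infty$,*

$$\sup_{\|\mu\|_{\mathcal H}\le R}E\|\widetilde\mu_\lambda-\mu\|_{\mathcal L_2}^2\le(1+4\theta)A\,\Psi(\lambda)+20\,\theta^{-1}(\beta/\theta^2)^\beta R^2\nu_1\delta_n . \tag{4.2}$$

**Corollary 1.** *(i) Under Assumption 1,*

$$\mathcal R\asymp\Psi+R^2\nu_1\tau_n ,$$

*with constants depending only on $C_1$, $C_2$ and $A$.*

*(ii) Under (C), $\mathcal R/\Psi\to1$ along any sequence of models for which $\omega+R^2\nu_1\delta_n=o(\Psi)$ with some fixed $\beta$.*

Under (C), the constants in part (i) do not depend on $n$, $m$, $R$, $K_s$, the grid or $\Sigma$. Part (ii) is a Pinsker theorem in which $J^*J$ and $B^*B$ need not commute.

We next fix $R$, the kernels and the distributions, and let $n$ and $m$ vary. Write $\mathcal H_r$ for the RKHS of the covariance $r$, and put $\rho_n=\inf_{\lambda>0}\{\lambda+N_w(\lambda)/n\}$.

**Corollary 2.** *(i) Suppose $\mathcal H_s\cap\mathcal H_r\ne\{0\}$. Under (I),*

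$$\mathcal R\asymp\rho_n+\inf_{\lambda>0}\{\lambda+N(\lambda)/(nm)\}.$$

*Under (C) with $\Sigma=[r(s_j,s_{j'})]+\sigma^2I$, every grid satisfies $\mathcal R\gtrsim\rho_n+\nu_{m+1}$, and Assumption 2 gives $\mathcal R\lesssim\rho_n+b_m$.*

*(ii) Suppose $\mathcal H_s\cap\mathcal H_r=\{0\}$. Under (I), $\Psi\to0$ as $m\to\infty$ for each $n$. If Assumption 1 also holds, then $\mathcal R\asymp\tau_n$ for all $m$ beyond a threshold depending on $n$.*

Part (i) places no condition on eigenvalue decay or on eigenfunctions. It applies, for instance, to a Sobolev kernel when the errors contain a random intercept. If $K_w$ has infinite rank, then $n\rho_n\to\infty$, whereas $n\tau_n\to0$. Neither case then has the dense limit $n^{-1}$.

The next theorem corrects (1.2) for the original estimator, in the original norm $\|f\|_{\widetilde{\mathcal H}}^2=\|f\|_{\mathcal L_2}^2+\lambda\|f\|_{\mathcal H}^2$.

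**Theorem 2.** *Let $\|\mu\|_{\mathcal H}\le R$ and $\lambda\ge\kappa/n$. Under (I), with $r_l=\langle\psi_l,\Gamma\psi_l\rangle$,*

$$E\|\widehat\mu_\lambda-\mu\|_{\widetilde{\mathcal H}}^2\le16\Big\{R^2\lambda+(\sigma^2+\kappa_r)\frac{d(\lambda)}{nm}+\frac1n\sum_lr_l\,d_w(\lambda/\nu_l)\Big\}. \tag{4.3}$$

*Under (C) and Assumption 2, if also $\lambda\ge\tau_1b_m$,*

$$E\|\widehat\mu_\lambda-\mu\|_{\widetilde{\mathcal H}}^2\le16c_0\Big\{R^2\lambda+\frac{\operatorname{tr}\Sigma}{m}\cdot\frac{d_w(\lambda/\kappa_s)}n\Big\}. \tag{4.4}$$

If $K_w$ has finite rank, (4.3) reduces to (1.2). For infinite rank, the difference is related to Assumption 2 of Li et al., which requires a double series of error covariances to converge. When the two arguments of that series share a subject's covariates, as they do in the variance of the estimator, every eigenfunction of $K_x$ contributes $\sum_lr_l$. The series then converges only if all $r_l$ vanish. On a common grid, (1.2) also lacks the discretization term $\nu_{m+1}$.

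Rates faster than $n^{-1}$ are attainable without knowing $P_w$.

**Theorem 3.** *Let $\|\mu\|_{\mathcal H}\le R$, $\Psi(\lambda/4)<\infty$ and $\delta=\lambda/(2\nu_1)$. On the event that $T_w\preceq2\widehat T_w+\delta I$ and $\widehat T_w\preceq2T_w+\delta I$, the estimator $\check\mu_\lambda$ is well defined and*

$$E\big(\|\check\mu_\lambda-\mu\|_{\mathcal L_2}^2\mid w_1,\dots,w_n\big)\le10A\,\Psi(\lambda/4).$$

*If $\Lambda_k\le C_1k$ for all $k$ and $\delta\le\tau_1$, this event fails with probability at most $Cd_w(\delta)\exp[-cn/\{C_1d_w(\delta)\}]$, where $C$ and $c$ are absolute constants.*

In the examples $n\ge2$. In the first two, $\tau_k\asymp k^{-a}$ with $a>1$, $\mathcal H_s=W_2^\ell[0,1]$ for an integer $\ell\ge1$, $b=2\ell$, $P_s$ is uniform, and the common grid is $s_j=j/m$.

**Example 1.** In the setting of Corollary 2(i),

$$\mathcal R\asymp n^{-a/(a+1)}+m^{-b}\ \text{ under (C)},\qquad \mathcal R\asymp n^{-a/(a+1)}+(nm)^{-c/(c+1)}\ \text{ under (I)},$$

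where $c=\min(a,b)$. If $a=b$, replace $nm$ by $nm/\log(nm)$. By Theorem 2, $\widehat\mu_\lambda$ attains both rates with $\lambda$ a large multiple of the rate. Under (C), moreover, $\mathcal R/\Psi\to1$ when $n\to\infty$ and $m^{-b}=o(n^{-a/(a+1)})$.

For $\ell$ derivatives in $q<2\ell$ genetic variables, $a=2\ell/q$. The dense rate is then $n^{-2\ell/(2\ell+q)}$, in place of the $n^{-1}$ in Example 2 of Li et al.

**Example 2.** Under (C) and Assumption 1, let the errors be stationary in $j$. Suppose their spectral measure satisfies $F([-x,x])\asymp x^\alpha$ for $0<x\le\pi$, where $0<\alpha\le1$. White noise has $\alpha=1$, and $\alpha<1$ describes long memory. Then

$$\mathcal R\asymp m^{-b}+(nm^\alpha)^{-c/(c+1)}+n^{-a},\qquad c=\min(a,b/\alpha). \tag{4.5}$$

If $a\alpha=b$, replace $nm^\alpha$ by $nm^\alpha/\log(nm^\alpha)$. The three terms dominate in turn as $m$ grows. Thus for white noise, which satisfies the summability condition of Li et al., the risk falls polynomially below $n^{-1}$. By Theorem 3, $\check\mu_\lambda$ attains (4.5) in probability, with $(\log n/n)^a$ in place of $n^{-a}$.

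**Example 3.** Suppose $\log(1/\tau_k)\asymp k^a$ and $\log(1/\nu_l)\asymp l^b$ for large indices, with $a,b>0$. Under (I), Corollary 2(i) gives

$$\mathcal R\asymp\frac{(\log n)^{1/a}}n+\frac{\{\log(nm)\}^{1/a+1/b}}{nm}.$$

The transition occurs at $m\asymp(\log n)^{1/b}$, and $\widehat\mu_{\kappa/n}$ is rate optimal.

## 5. Discussion

The risk of the SVC model is governed by the one-curve variance function $V$, summed over the covariate spectrum. This describes discretization, measurement error and within-subject dependence in one formula.

The results have limits. The exact constant is proved for the common design, and the estimator attaining it uses $R$, $P_w$ and $\Sigma$. Without Assumption 1, the bounds of Theorem 1 need not match once $\Psi$ falls below $R^2\nu_1\delta_n$. Our loss concerns the whole function $\mu$, and $\boldsymbol\gamma$ alone may be estimable at a faster rate.

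## Supplementary Material

### S1. Proof of Proposition 1

(i) Write $M=L\Sigma^{1/2}$, so that $LS=MB$ and $\operatorname{tr}(L\Sigma L^*)=\|M\|_{HS}^2$. Completing the square gives

$$q(\Omega)=\min_M\{\|(J-MB)D\|_{HS}^2+\|M\|_{HS}^2\}. \tag{S.1}$$

Hence $q$ is concave in $\Omega$, $q(\Omega)\le\nu_1\operatorname{tr}\Omega$, and $q(\Omega)\le u\operatorname{tr}\Omega+V(u)$.

For the converse, suppose $V_0=\sup_\Omega\{q(\Omega)-u\operatorname{tr}\Omega\}$ is finite, and fix $t>0$. Consider

$$\Phi(M,\Omega)=\operatorname{tr}\{(J-MB)\Omega(J-MB)^*\}+\|M\|_{HS}^2-u\operatorname{tr}\Omega$$

on the convex sets $\|M\|_{HS}^2\le\nu_1t$ and $\operatorname{tr}\Omega\le t$. The first set is weakly compact and contains the minimizer in (S.1). The function $\Phi$ is convex and weakly lower semicontinuous in $M$, and affine and trace-norm continuous in $\Omega$. Under these conditions the minimum and the supremum may be interchanged (Sion, 1958). So some $M_t$ satisfies

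$$\|M_t\|_{HS}^2+t\,(\|J-M_tB\|^2-u)_+\le V_0 .$$

A weak limit point $M$ as $t\to\infty$ has $\|M\|_{HS}^2\le V_0$ and $\|J-MB\|^2\le u$, by weak lower semicontinuity.

(ii) For a feasible $L$, write $Jg=(J-LS)g+LSg$. This gives $E\|Jg\|^2\le2uE\|g\|_{\mathcal H_s}^2+2\operatorname{tr}(L\Sigma L^*)$.

(iii) The operator $LS$ has rank at most $m$, so $\|J-LS\|^2\ge\nu_{m+1}$. Next, $C=(I+D^*B^*BD)^{-1}$ satisfies $C\preceq I$ and $SDCD^*S^*\preceq\Sigma$. Assumption 2 therefore yields $q(\Omega)\le c_0\operatorname{tr}(\Sigma)/m+b_m\operatorname{tr}\Omega$. Apply (i). ∎

### S2. Proof of (4.1)

We use the matrix van Trees inequality (see Gill and Levit, 1995). Consider a Gaussian linear model with an ancillary design and Fisher information $\mathcal I_F$. Let the parameter $\xi$ have a compactly supported Lipschitz prior density with finite information matrix $\mathcal I_p$. Then every estimator satisfies

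$$E(\bar\xi-\xi)(\bar\xi-\xi)^T\succeq(\mathcal I_F+\mathcal I_p)^{-1}.$$

Its use for Pinsker-type bounds follows Belitser and Levit (1995).

**Step 1: choice of directions.** Let $U(x)$ be the supremum of $n^{-1}\sum_kq(\Omega_k)$ over finite families with $n^{-1}\sum_k\operatorname{tr}(\Omega_k)/\tau_k\le x$. This function is finite, concave and nondecreasing, so it has a supergradient $\lambda_0\ge0$ at $R^2$. For $\lambda>\lambda_0$, Proposition 1(i) gives

$$n^{-1}\sum_kV(\lambda/\tau_k)\le\sup_{x\ge0}\{U(x)-\lambda x\}\le U(R^2)-\lambda_0R^2 .$$

Letting $\lambda\downarrow\lambda_0$ shows that $\Psi\le U(R^2)$.

Fix a family feasible for $U(R^2)$. Write $\Omega_k=D_kD_k^*$, where the columns of $D_k$ are nonzero and orthogonal. Consider the submodel

$$\mu_\xi=n^{-1/2}\sum_k\phi_k\otimes D_k\xi^{(k)},$$

and let $\xi_j$ denote the coordinates of the stacked vector $\xi$. Then $\|\mu_\xi\|_{\mathcal H}^2=\sum_jp_j\xi_j^2$, with $p_j>0$ and $\sum_jp_j\le R^2$. Define the block diagonal matrices

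$$G=\bigoplus_kn^{-1}D_k^*J^*JD_k,\qquad\mathcal I=\bigoplus_kD_k^*B^*BD_k,\qquad C=(I+\mathcal I)^{-1}.$$

We have $\|\mu_\xi\|_{\mathcal L_2}^2=\xi^TG\xi$ and $n^{-1}\sum_kq(\Omega_k)=\operatorname{tr}(GC)$.

**Step 2: the information is at most $\mathcal I$.** Under (C), $\xi^T\mathcal I_F\xi=nE\|B\mu_\xi(w,\cdot)\|^2=\xi^T\mathcal I\xi$.

Under (I), let $\Sigma_i$ be the error covariance matrix given the locations of subject $i$. Use boldface for evaluation at those locations. For $f\in\mathcal H_s$ put $v=\Sigma^{-1}Jf$ and $g=\Gamma v\in\mathcal H_r$. Then $\|g\|_{\mathcal H_r}^2=\langle v,\Gamma v\rangle$, and $f-g=\sigma^2v/m$ almost everywhere. By the Cauchy–Schwarz inequality, for all $\mathbf c\in\mathbb R^m$,

$$(\mathbf c^T\mathbf f)^2\le(\mathbf c^T\Sigma_i\mathbf c)\big(\|g\|_{\mathcal H_r}^2+\sigma^{-2}|\mathbf f-\mathbf g|^2\big).$$

Hence $E\,\mathbf f^T\Sigma_i^{-1}\mathbf f\le\langle v,\Sigma v\rangle=\|Bf\|^2$. Taking $f=\mu_\xi(w_i,\cdot)$ gives $\mathcal I_F\preceq\mathcal I$.

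**Step 3: the constant $\pi^{-2}$.** Give the $\xi_j$ independent densities $\cos^2(\pi x/2)$ on $[-1,1]$. Then $\|\mu_\xi\|_{\mathcal H}\le R$ and $\mathcal I_p=\pi^2I$. The Bayes estimator lies in the submodel, so

$$\mathcal R\ge\operatorname{tr}\{G(\mathcal I+\pi^2I)^{-1}\}\ge\pi^{-2}\operatorname{tr}(GC).$$

Take the supremum over families.

**Step 4: the sharp constant.** Fix $0<t<1/9$. Keep the coordinates in $\mathcal J=\{j:p_j\le t^4R^2\}$ and set the others, at most $t^{-4}$ in number, to zero. Let $C_{\mathcal J}$ be the inverse of the $\mathcal J\times\mathcal J$ block of $I+\mathcal I$, padded with zeros. The matrix $C^{-1/2}C_{\mathcal J}C^{-1/2}$ is an orthogonal projection of corank at most $t^{-4}$.

Also $\|C^{1/2}GC^{1/2}\|\le\omega$. To check this, it suffices to take $\xi$ in a single block $k$ with $\xi^T(I+\mathcal I)\xi\le1$. Then $f=n^{-1/2}D_k\xi^{(k)}$ has $\|f\|_{\mathcal H_s}^2\le\operatorname{tr}(\Omega_k)/n\le R^2\tau_1$ and $n\|Bf\|^2\le1$, so $\xi^TG\xi\le\omega$. Consequently,

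$$\operatorname{tr}(GC_{\mathcal J})\ge\operatorname{tr}(GC)-t^{-4}\omega .$$

Let $\zeta$ be standard normal on $\mathbb R^{\mathcal J}$, with density $\varphi$. The function $\varrho(\zeta)=\|\mu_\zeta\|_{\mathcal H}/R$ is $t^2$-Lipschitz with mean at most one. By the Gaussian Poincaré inequality its variance is at most $t^4$, so $P(\varrho>1+t)\le t^2$. The cutoff $\chi=\min\{1,(1+2t-\varrho)_+/t\}$ is $t$-Lipschitz. In a unit direction $v$, the density proportional to $\chi^2\varphi$ therefore has information

$$\frac{E(2\partial_v\chi-\chi\,v^T\zeta)^2}{E\chi^2}\le\frac{(1+2t)^2}{1-t^2}.$$

Dividing a draw from this density by $1+2t$ gives a prior supported in the ball. Its information satisfies $\mathcal I_p\preceq(1+2t)^4(1-t^2)^{-1}I\preceq(1-9t)^{-1}I$. Thus $\mathcal R\ge(1-9t)\operatorname{tr}(GC_{\mathcal J})$, trivially so if $\mathcal J$ is empty. The supremum over families gives $\mathcal R\ge(1-9t)\Psi-t^{-4}\omega$. Choose $t=(\omega/\Psi)^{1/5}$. If this is at least $1/9$, the claimed bound is nonpositive.

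**Step 5: unobserved covariates.** This argument follows Novak (1992). Suppose $\tau_{2n}>0$. Let $\mu=f\otimes\nu_1^{1/2}\psi_1$, where $f$ is uniform on the $\mathcal L_2$-sphere of radius $R\tau_{2n}^{1/2}$ in the span of $\phi_1,\dots,\phi_{2n}$. Then $\|\mu\|_{\mathcal H}\le R$. Given the covariates, the functions in this span that vanish at all $w_i$ form a subspace of dimension at least $n$. Reversing the sign of the component of $f$ in that subspace preserves both the prior and the data. This component therefore has posterior mean zero. Its mean squared norm is at least $R^2\tau_{2n}/2$, which proves the last bound. ∎

### S3. Proof of (4.2)

**Lemma S1.** *(a) For every $k$, $E\sum_ia_{ki}^2\le(1+4\theta)/n$.*

*(b) If $v_i=f(w_i)$ with $f\in\mathcal H_w$, then $E\|\bar f-f\|_{\mathcal L_2}^2\le4(\beta/\theta^2)^\beta\delta_n\|f\|_{\mathcal H_w}^2$.*

*Proof.* Norms and inner products are those of $\mathcal L_2(P_w)$. Let $P_i$ project onto the first $k_i$ eigenfunctions. Note that $\|\Pi_i(w,\cdot)\|^2\le\theta t_i$ and $k_0=0$.

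(a) Let the $v_i$ be independent random signs, independent of the covariates. We show by induction that $E\langle f_i,g\rangle^2\le2\|g\|^2/t_i$ for all $g$. Taking $g=\Pi_i(w,\cdot)$, this implies $Ef_i(w)^2\le2\theta$ for every fixed $w$. For a unit vector $g$ in the range of $P_i$, (2.1) gives

$$\begin{aligned}
E\langle f_i,g\rangle^2&=(1-2/t_i)E\langle f_{i-1},g\rangle^2+t_i^{-2}E[\{1+f_{i-1}(w_i)^2\}g(w_i)^2]\\
&\le\frac{2(t_i-2)}{t_i(t_i-1)}+\frac{1+2\theta}{t_i^2}\le\frac{2(t_i-1)+1+2\theta}{t_i^2}\le\frac2{t_i}.
\end{aligned}$$

Given the first $n_0$ steps, $\langle\bar f,\phi_k\rangle$ has mean zero. Hence

$$E\sum_ia_{ki}^2=E\langle\bar f,\phi_k\rangle^2\le\frac{1+2\theta}{n-n_0}\le\frac{1+4\theta}n .$$

(b) Put $\Delta_i=f-f_i$. Since $(I-P_i)\Delta_{i-1}=(I-P_i)f$,

$$\begin{aligned}
E\|\Delta_i\|^2&\le(1+\theta/t_i)E\|\Delta_{i-1}\|^2-(2/t_i)E\|P_i\Delta_{i-1}\|^2\\
&\le(1-1/t_i)E\|\Delta_{i-1}\|^2+(2/t_i)\|(I-P_i)f\|^2 .
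\end{aligned}$$

Let $\pi_i=\prod_{j=i+1}^{n_0}(1-1/t_j)$, so that $\pi_i/t_i=\pi_i-\pi_{i-1}$. Let $i(k)$ be the largest $i\le n_0$ with $k_i<k$. Iterating and telescoping,

$$E\|\Delta_{n_0}\|^2\le2\sum_k\pi_{i(k)}\langle f,\phi_k\rangle^2 .$$

Bernoulli's inequality gives $1-1/t_j\le(t_{j-1}/t_j)^\beta$. Moreover $t_{i(k)}<\Lambda_k/\theta$ and $t_{n_0}\ge\theta n/\beta$. Therefore

$$\pi_{i(k)}\le\min\{1,\beta\Lambda_k/(\theta^2n)\}^\beta\le(\beta/\theta^2)^\beta\delta_n/\tau_k .$$

Conditionally on the first stage, the last step of (2.1) averages independent terms with mean $P_{n_0}\Delta_{n_0}$ and second moment at most $\theta t_{n_0}\|\Delta_{n_0}\|^2$. Since $\theta t_{n_0}\le n-n_0$, we obtain $E\|\bar f-f\|^2\le2E\|\Delta_{n_0}\|^2$. Finally, $\sum_k\langle f,\phi_k\rangle^2/\tau_k\le\|f\|_{\mathcal H_w}^2$. ∎

Every smoother $L$ satisfies

$$E(L\mathbf y_i\mid w_i)=LS\mu(w_i,\cdot),\qquad\operatorname{tr}\operatorname{Cov}(L\mathbf y_i\mid w_i)\le A\operatorname{tr}(L\Sigma L^*). \tag{S.2}$$

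This is immediate under (C). Under (I), the pairs $j\ne j'$ contribute at most $\operatorname{tr}(L\Gamma L^*)$ to the variance. The pairs $j=j'$ contribute at most $m^{-1}(\kappa R^2+\kappa_r+\sigma^2)\|L\|_{HS}^2$, because $\mu^2\le\kappa R^2$.

Write $\mu(w,\cdot)=\sum_k\phi_k(w)F_k$ for almost every $w$, where $\sum_k\|F_k\|_{\mathcal H_s}^2/\tau_k\le R^2$. Put $\bar F_k=\sum_ia_{ki}\mu(w_i,\cdot)$ and $L^{(k)}=L_{\lambda/\tau_k}$. Given the covariates, the $k$th coefficient of $\widetilde\mu_\lambda$ has bias

$$(L^{(k)}S-J)F_k+L^{(k)}S(\bar F_k-F_k).$$

The squared norms of the first terms sum to at most $\lambda R^2$. For the second terms, $\|L^{(k)}S\|^2\le4\nu_1$, because $L_u=0$ for $u\ge\nu_1$. Lemma S1(b), applied to each coordinate in an orthonormal basis of $\mathcal H_s$, gives

$$E\sum_k\|\bar F_k-F_k\|_{\mathcal H_s}^2\le4(\beta/\theta^2)^\beta\delta_nR^2 .$$

By (S.2) and Lemma S1(a), the expected total conditional variance is at most $(1+4\theta)An^{-1}\sum_kV(\lambda/\tau_k)$. Now use $\|x+y\|^2\le(1+\theta)\|x\|^2+(1+1/\theta)\|y\|^2$ on the bias. ∎

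### S4. Proofs of the corollaries

**Corollary 1.** For (i), take $\beta=\max(1,\log_2C_2)$. Then $\tau_k\le(4n/k)^\beta\tau_{2n}$ for $k\le2n$, so $\delta_n\le(4C_1)^\beta\tau_{2n}$. Apply Theorem 1 with $\theta=1/4$. For (ii), apply the second bound in (4.1) together with (4.2), and then let $\theta\downarrow0$. ∎

**Corollary 2.** (i) Choose $g\in\mathcal H_s\cap\mathcal H_r$ with $\|g\|_{\mathcal H_r}=1$. The kernel $r(s,s')-g(s)g(s')$ is positive semidefinite. Proposition 1(ii), applied to $g$ with a random sign, gives $V(u)\ge c\mathbb 1(u<c)$ under either design, with $c>0$ depending only on $g$.

Under (I), let $N_s(u)=\#\{l:\nu_l>u\}$. Any feasible $L$ has $\|L\psi_l\|\ge1/2$ when $\nu_l>4u$. The projection onto $\{\psi_l:\nu_l>u\}$ is feasible. Hence

$$\frac{\sigma^2N_s(4u)}{4m}\le V(u)\le\kappa_r\mathbb 1(u<\nu_1)+\frac{\sigma^2N_s(u)}m .$$

Under (C), Proposition 1(iii) gives $\Psi(\lambda)=\infty$ for $\lambda<\tau_1\nu_{m+1}$. With Assumption 2 it also gives $V(u)\le c_0(\kappa_r+\sigma^2)\mathbb 1(u<\nu_1)$ for $u\ge b_m$.

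Insert these bounds in (3.2), using $\sum_kN_s(\lambda/\tau_k)=N(\lambda)$. Rescaling $\lambda$ changes the infimum by at most a constant factor. Since $N$ and $N_w$ are nonincreasing, the infimum involving both is comparable to the sum of the separate infima. Finally, $\rho_n\ge\min(\tau_1,1/n)$ absorbs $\delta_n$ in Theorem 1.

(ii) The range of $\Gamma^{1/2}$ is the image of $\mathcal H_r$ in $\mathcal L_2(P_s)$. A pair $(f,g)$ orthogonal to all pairs $(J^*v,\Gamma^{1/2}v)$ satisfies $Jf=-\Gamma^{1/2}g$, and hence $Jf=0$. So $(J^*\psi_l,0)$ lies in the closure of these pairs.

For the finitely many $l$ with $\nu_l>u/4$, choose $v_l$ giving a close approximation, and let $L=\sum_l\psi_l\langle v_l,\cdot\rangle$. Then $\|J-LJ\|^2\le u$, and $\operatorname{tr}(L\Gamma L^*)$ is as small as desired. Since $L$ does not depend on $m$, $V(u)\to0$ for each $u$. The sum in (3.2) has a fixed finite number of nonzero terms for each $\lambda$, so $\Psi\to0$. Apply Corollary 1(i). ∎

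### S5. Proofs of Theorems 2 and 3

**Theorem 2.** We adapt the leave-one-out argument of Mourtada and Rosasco (2022), leaving out a whole subject. Add an independent subject $n+1$. Define

$$X_if=m^{-1/2}(f(w_i,s_{ij}))_{j\le m},\qquad \zeta_i=m^{-1/2}X_i^*\boldsymbol\epsilon_i,\qquad Q_j=\Big(n\lambda I+\sum_{i\le j}X_i^*X_i\Big)^{-1}.$$

Put $\bar T=EX_1^*X_1$ and $Z=\sum_{i\le n}\zeta_i-n\lambda\mu$. Then $\widehat\mu_\lambda-\mu=Q_nZ$. Given all covariates and locations, the $\zeta_i$ are independent and centered.

Write $Q=Q_{n+1}$. Since $\|X_i\|^2\le\kappa\le n\lambda$, we have $Q_n\preceq2Q$. The identity $X_{n+1}Q_n=(I+X_{n+1}Q_nX_{n+1}^*)X_{n+1}Q$ gives $\|X_{n+1}Q_nZ\|\le2\|X_{n+1}QZ\|$.

Let $W=E\langle\zeta_1,Q\zeta_1\rangle$. Exchangeability and $\sum_{i\le n+1}QX_i^*X_iQ\preceq Q\preceq(n\lambda)^{-1}I$ yield

$$E\|X_{n+1}QZ\|^2=(n\lambda)^2E\|X_{n+1}Q\mu\|^2+\sum_{i=2}^{n+1}E\|X_iQ\zeta_1\|^2\le\lambda R^2+W.$$

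Similarly, $\lambda E\|Q_nZ\|^2\le\lambda R^2+E\langle\zeta_1,Q_n\zeta_1\rangle\le\lambda R^2+2W$. Thus

$$E\|(\bar T+\lambda I)^{1/2}(\widehat\mu_\lambda-\mu)\|_{\mathcal H}^2\le5\lambda R^2+6W. \tag{S.3}$$

The Woodbury identity gives $Q_{i+1}\preceq Q_i-\frac12Q_iX_{i+1}^*X_{i+1}Q_i$. With $\bar Q_i=EQ_i$, Jensen's inequality then gives

$$\bar Q_{i+1}\preceq\bar Q_i-\tfrac12\bar Q_i\bar T\bar Q_i\preceq(\bar Q_i^{-1}+\bar T/2)^{-1}.$$

So $\bar Q_n\preceq(2/n)(\bar T+\lambda I)^{-1}$. Since $W=E\langle\zeta_{n+1},Q\zeta_{n+1}\rangle$ and $Q\preceq Q_n$,

$$W\le(2/n)\,E\langle\zeta_1,(\bar T+\lambda I)^{-1}\zeta_1\rangle .$$

Under (I), $\bar T=T_w\otimes J^*J$, and the last expectation equals

$$\sum_{k,l}\frac{\tau_k\nu_l}{\tau_k\nu_l+\lambda}\,E\Big\{\frac1m\sum_j\epsilon_{1j}\psi_l(s_{1j})\Big\}^2 .$$

The $l$th second moment is at most $r_l+(\sigma^2+\kappa_r)/m$, which proves (4.3).

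Under (C), $\bar T=T_w\otimes S^*S/m$ and $\|S\|^2/m\le\kappa_s$. The same expectation is therefore at most $d_w(\lambda/\kappa_s)\operatorname{tr}(\Sigma)/m$. Assumption 2 and $\lambda\ge\tau_1b_m$ give $T_w\otimes J^*J+\lambda I\preceq c_0(\bar T+\lambda I)$. With (S.3), this proves (4.4). ∎

**Theorem 3.** Let $\{u_k\}$ be an orthonormal basis of $\mathcal H_w$ consisting of eigenvectors of $\widehat T_w$, null vectors included. Expand $\mu=\sum_ku_k\otimes F_k$, so that $\sum_k\|F_k\|_{\mathcal H_s}^2\le R^2$. Let $L^{(k)}=L_{\lambda/\widehat\tau_k}$, taken as zero when $\widehat\tau_k=0$.

A nonzero smoother requires $\widehat\tau_k>2\delta$. On the stated event, Weyl's inequality then gives $\widehat\tau_k\le2\tau_k+\delta$, and so $\widehat\tau_k\le4\tau_k$. In particular, $V(\lambda/\widehat\tau_k)\le V\{\lambda/(4\tau_k)\}<\infty$.

Write the error as $\sum_ku_k\otimes\Delta_k$. Its squared $\mathcal L_2$ norm is at most $\sum_k(2\widehat\tau_k+\delta)\|\Delta_k\|^2$. By (S.2), $\Delta_k$ has conditional mean $(L^{(k)}S-J)F_k$. When $L^{(k)}\ne0$, its conditional variance is at most $AV(\lambda/\widehat\tau_k)/(n\widehat\tau_k)$. Since $\|L^{(k)}S-J\|^2\le\min(\lambda/\widehat\tau_k,\nu_1)$, the conditional risk is at most

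$$\tfrac52\Big[\lambda R^2+An^{-1}\sum_kV\{\lambda/(4\tau_k)\}\Big]\le10A\,\Psi(\lambda/4).$$

For the probability bound we use the following case of the operator Bernstein inequality (Minsker, 2017). If $Z_i$ are i.i.d. positive operators with $\|Z_i\|\le M$ and $1/2\le\|EZ_1\|\le1$, then

$$P\Big(\Big\|n^{-1}\sum_iZ_i-EZ_1\Big\|>1/2\Big)\le C\operatorname{tr}(EZ_1)\,e^{-cn/M}.$$

Take $Z_i=g_i\otimes g_i$ with $g_i=(T_w+\delta I)^{-1/2}K_w(w_i,\cdot)$. Then $\operatorname{tr}(EZ_1)=d_w(\delta)$. Summation by parts gives $\|Z_i\|=\sum_k\tau_k\phi_k(w_i)^2/(\tau_k+\delta)\le C_1d_w(\delta)$ almost surely. A deviation of at most $1/2$ implies the stated event. ∎

### S6. Verification of the assumptions and examples

**The covariate kernel.** Take $K_x$ and $\mathbf z$ as described after Assumption 2. Adding a finite-rank kernel preserves $\tau_k\asymp k^{-a}$. Let $f$ lie in the span of $\phi_1,\dots,\phi_k$, with unit $\mathcal L_2$ norm. Then $f=\mathbf z^T\mathbf c+g(\mathbf x)$ with $\|g\|_{\mathcal H_x}^2\le1/\tau_k$. Nonsingularity of $E\operatorname{Cov}(\mathbf z\mid\mathbf x)$ bounds $|\mathbf c|$, and hence $\|g\|_{\mathcal L_2}$. Splitting the eigen-expansion of $g$ at index $k$ gives

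$$\sup g^2\lesssim k+\tau_k^{-1}\sum_{j>k}j^{-a}\lesssim k .$$

Since $\Lambda_k$ is the supremum of $\sup f^2$ over such $f$, Assumption 1 follows.

**The grid.** Let $\ell\le M\le m$. Divide the grid into consecutive blocks of between $M$ and $2M$ points. Let $L$ fit a polynomial of degree less than $\ell$ on each corresponding interval by least squares. After rescaling a block to $[0,1]$, the normalized discrete norm, the $\mathcal L_2$ norm and the $C^1$ norm are equivalent on these polynomials, uniformly in the block size. Together with Taylor's formula, this gives

$$\|L\mathbf y\|^2\lesssim|\mathbf y|^2/m,\qquad\|J-LS\|^2\lesssim(M/m)^b .$$

The choice $M=\ell$ proves Assumption 2 with $b_m\asymp m^{-b}\asymp\nu_{m+1}$. The cases $m<\ell$ are absorbed in the constant.

**Examples 1 and 3.** In Example 1, as $\lambda\to0$, $N_w(\lambda)\asymp d_w(\lambda)\asymp\lambda^{-1/a}$ and $N(\lambda)\asymp d(\lambda)\asymp\lambda^{-1/c}$. The latter has an extra factor $\log(1/\lambda)$ when $a=b$. In Example 3, the corresponding orders are $\{\log(1/\lambda)\}^{1/a}$ and $\{\log(1/\lambda)\}^{1/a+1/b}$. The rates follow from Corollary 2 and Theorem 2, using $\sum_lr_l\le\kappa_r$. The exact constant in Example 1 follows from Corollary 1(ii), since $\omega+\delta_n\lesssim n^{-1}+m^{-b}$.

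**Example 2.** On a block of size $M'$, the noise in each fitted coefficient has the form $M'^{-1}\sum_jp(j/M')\epsilon_{j_0+j}$, with $p$ bounded in $C^1$. Summation by parts bounds its variance by a multiple of

$$\int\min\{1,(Mt)^{-2}\}\,F(dt)\lesssim M^{-\alpha}.$$

Hence $V(u)\lesssim m^{-\alpha}u^{-\alpha/b}\mathbb 1(u<\nu_1)$ for $u\ge Cm^{-b}$.

For the reverse bound, let $g$ be the centered Gaussian process with covariance $\int_{|t|\le x}\cos\{mt(s-s')\}F(dt)$. Then

$$\operatorname{Cov}(Sg)\preceq\Sigma,\qquad E\|Jg\|^2=F([-x,x]),\qquad E\|g\|_{\mathcal H_s}^2\lesssim\{1+(mx)^b\}F([-x,x]).$$

Take $x=c'u^{-1/b}/m$ with $c'$ small, so that $x\le\pi$ whenever $u\ge\nu_{m+1}$. Parts (ii) and (iii) of Proposition 1 give $V(u)\gtrsim m^{-\alpha}u^{-\alpha/b}$ for all $u$ below a fixed constant, and $V(u)=\infty$ for $u<\nu_{m+1}$.

Finally, for any fixed $C'>0$ and small $\lambda$,

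$$\sum_{k:\tau_k>C'\lambda}(\tau_k/\lambda)^{\alpha/b}\asymp\lambda^{-1/c},$$

with an extra factor $\log(1/\lambda)$ when $a\alpha=b$. Minimizing (3.2) gives the first two terms of (4.5), and Corollary 1(i) adds the third. ∎
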